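\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\term}[1]{\textit{#1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\veps}{\boldsymbol{\epsilon}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\eps}{\epsilon}
\newcommand{\heps}{\hat{\epsilon}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
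\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\qv}[1]{\langle M\rangle_{#1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\so}{\mathsf{s}}

\title{Finite-length scaling of the peeling decoder for MET ensembles at a simple critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinton and Wilson solved the mean evolution of the peeling decoder for multi-edge type (MET) LDPC ensembles on the binary erasure channel. We prove the corresponding finite-length scaling law. It holds for every fixed MET ensemble whose threshold occurs at a simple critical point, meaning a nondegenerate interior tangency of density evolution. Punctured and degree-1 variable nodes are allowed. We determine the probability of a large decoding failure at block length $N$ to within $N^{-1/2}$ times a power of $\log N$. The law has a width of order $N^{-1/2}$, a threshold shift of order $N^{-2/3}$, and a correction to the width, all explicit in terms of one eigenvector. For protograph ensembles with such a critical point, almost every individual code obeys the leading-order law.
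\end{abstract}

\section{Introduction}
The \term{peeling decoder} of Luby \textit{et al.}~\cite{Luby} turns the decoding of low-density parity-check (LDPC) codes on the binary erasure channel (BEC) into a Markov chain. Hinton and Wilson~\cite{HW} extended this description to multi-edge type (MET) ensembles~\cite{RU}, which include repeat-accumulate and protograph codes. Their main result is a formula for the limiting fraction of degree-1 check nodes of each type. It locates the threshold, and they proposed finite-length scaling as the next step.

Much is known about scaling for one edge type. Amraoui \textit{et al.}~\cite{AMRU} obtained a Gaussian waterfall of width $\alpha N^{-1/2}$ and conjectured a shift of order $N^{-2/3}$. A formula for $\alpha$ was found in~\cite{AMU} and derived from covariance evolution in~\cite{NKS}. Dembo and Montanari~\cite{DM} proved the shift for left-regular ensembles with Poisson check degrees, with error $N^{-5/26+o(1)}$, and asked for the form of the next term. Szczegot~\cite{Sz} obtained error $N^{-1/4+o(1)}$ for general chains whose mean path touches the boundary of a polytope, possibly several times but on one face at a time. For structured ensembles, scaling predictions have been derived and compared with simulation for repeat-accumulate codes~\cite{An} and coupled protographs~\cite{SO}. The exit theorems of~\cite{DM,Sz} do not apply directly to these ensembles. An MET decoder stops only when the degree-1 check nodes of all types run out together, which is a corner of the state space, and its path depends on a schedule.

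In this paper we prove the scaling law for all MET ensembles with a simple critical point. We first replace the limiting formula of~\cite{HW} by an identity that holds at finite length for every schedule. We then show that the variance of one weighted count is asymptotically independent of the path, so no covariance equations have to be integrated. The resulting law, Theorem~\ref{thm:main}, gives the probability of a large failure with error $N^{-1/2}(\log N)^{O(1)}$. It therefore contains the term of order $N^{-1/3}$, which lies beyond the accuracy of~\cite{DM,Sz}. Theorem~\ref{thm:code} transfers the leading term to individual protograph codes.

Several ingredients come from earlier work. Janson and Luczak~\cite{JL} used continuous-time deletion of sockets and the associated martingales to study the $k$-core. Revealing bits when decoding stalls recalls the Maxwell decoder~\cite{MMU}, and our priority schedule imitates state-space collapse in heavily loaded queues. The role of Brownian motion with parabolic drift is known from~\cite{DS,AMRU,DM}. A variance correction of the kind found here appears in the theory of fiber bundles~\cite{MS}.

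Section~\ref{sec:bg} fixes the notation and hypotheses. Section~\ref{sec:clock} constructs the decoder and proves the finite-length identity. Section~\ref{sec:soln} solves for the variance and states the scaling law. Section~\ref{sec:disc} gives consequences and an example. The longer proofs are in the Appendix.

\section{Background}
\label{sec:bg}
\subsection{Multi-edge type ensembles}
An ensemble with $n$ edge types is given by two fixed polynomials
\[
 \nu(\veps,\vx)=\sum_{\vb,\vd}\nu_{\vb,\vd}\,\veps^{\vb}\vx^{\vd},
 \qquad
 \mu(\vx)=\sum_{\vd}\mu_{\vd}\,\vx^{\vd}.
\]
There are $N\nu_{\vb,\vd}$ variable nodes with $d_i$ sockets of edge type $i$ and $b_j$ connections to channel $j$. There are $N\mu_{\vd}$ check nodes of degree $\vd$. Every node has an edge, and $N$ grows through values that make these counts integers. We write $\nu_i,\nu_{ij},\mu_i,\mu_{ij}$ for partial derivatives in $\vx$, and $\ve_i$ for a unit vector. Type $i$ has $N\delta_i$ edges, where $\delta_i=\nu_i(\vone,\vone)=\mu_i(\vone)>0$. The sockets of each type are joined by an independent uniform permutation. The edge-perspective profiles are $\lambda_i=\nu_i/\delta_i$ and $\rho_i=\mu_i/\delta_i$.

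The erasure probabilities are $\veps=(1,\eps,\eps_2,\dots)$, the first entry describing puncturing. We vary $\eps$, hold any further $\eps_j\in(0,1]$ fixed, and write $\nu(\eps,\vx)$.

\subsection{Peeling decoder}
The decoder deletes the variable nodes known from the channel, and then repeatedly deletes a variable node attached to a degree-1 check node. In any order, it ends with the largest stopping set among the erased nodes~\cite{Di}, which we call the \term{residual}. By~\cite[Lemma~1]{HW}, the limiting fraction of check nodes of degree $\ve_i$ along the decoding path is
\begin{equation}
 \nu_i(\eps,\vx)\bigl[x_i-1+\rho_i(\vone-\vlambda(\eps,\vx))\bigr].
 \label{eq:HW}
\end{equation}

Put $\vz=(\vx,\vy)\in[0,1]^{2n}$ and $Z=(\eps,\vz)$. The density evolution map
\[
 F(\eps,\vz)=\bigl(\vone-\vrho(\vone-\vy),\ \vlambda(\eps,\vx)\bigr)
\]
is nondecreasing in every argument. Monotone iteration shows that $F(\eps,\cdot)$ has a largest fixed point, and that every $\vz$ with $\vz\le F(\eps,\vz)$ lies below it. We index the coordinates of $\vz$ by $k$, and $k\mapsto\bar k$ exchanges $x_i$ and $y_i$. For both of these coordinates $\delta_k$ means $\delta_i$.

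\subsection{Simple critical points}
We call $Z_*=(\eps^*,\vz^*)$ a \term{simple critical point} if the following conditions hold.
\begin{itemize}
\item[(C1)] $Z_*\in(0,1)^{2n+1}$, and $\vz^*$ is the largest fixed point of $F(\eps^*,\cdot)$.
\item[(C2)] The Jacobian $J=D_{\vz}F(Z_*)$ has spectral radius $1$, and its eigenvalue $1$ is algebraically simple.
\item[(C3)] For a nonnegative eigenvector $\vw=(\vu,\vv)$ with $J\vw=\vw$, the following numbers are positive:
\begin{equation}
 \kappa=\partial_\eps\partial_{\vu}\nu(\eps^*,\vx^*),\qquad
 \omega=\partial_{\vu}^3\nu(\eps^*,\vx^*),\qquad
 \chi=(\partial_{\vv}^3\mu)(\vone-\vy^*)-\omega .
 \label{eq:const}
\end{equation}
\end{itemize}
Here $\partial_{\vu}$ is the derivative in the fixed direction $\vu$. These conditions describe a fixed point that appears at $\eps^*$ through a quadratic tangency. The matrix $J$ may be reducible, as it is when an edge type serves only degree-1 variable nodes. The eigenvector equations read
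\begin{equation}
 \delta_iv_i=\sum_j\nu_{ij}(\eps^*,\vx^*)u_j,\qquad
 \delta_iu_i=\sum_j\mu_{ij}(\vone-\vy^*)v_j .
 \label{eq:eig}
\end{equation}
Since Hessians are symmetric, $\ell_k=\delta_kw_{\bar k}$ defines a left eigenvector of $J$ with eigenvalue $1$.

Let $\gamma^*=\nu(\eps^*,\vx^*)$, and let $\gamma_-$ be the supremum of $\nu(\eps^*,\vx)$ over the other fixed points of $F(\eps^*,\cdot)$. We show in the Appendix that $\gamma_-<\gamma^*$. Fix $\gamma\in(\gamma_-,\gamma^*)$. Following~\cite{AMRU}, we separate the waterfall from the error floor by studying \term{large failures}:
\[
 P_N(\eps)=\Prob(\text{the residual has at least $\gamma N$ nodes}).
\]

Throughout, $L=\log N$, and $c,C$ are positive constants independent of $N$. An event is \term{overwhelming} if its complement has probability $O(N^{-A})$ for every $A$. A quantity is $\Ot(r)$ if it is bounded by $CrL^C$ on an overwhelming event, uniformly in any time parameters.

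\section{Clocked peeling decoder for MET ensembles}
\label{sec:clock}
In~\cite{HW}, $\vx$ is a change of variables in the limiting differential equations. We make it a vector of clocks in the finite decoder and add clocks for the check nodes and the channels.

Variable sockets of type $i$ have \term{class} $x_i$, and check sockets of type $i$ have class $y_i$. Each connection to a channel $j\ge1$ is treated as a further socket of its variable node, with one class per channel. A channel socket carries an independent uniform label in $(0,1)$ and is erased when the label is below the erasure probability. Every class has a clock that starts at $1$. One clock runs at a time, and its logarithm decreases at unit speed. Thus the time $t$ is minus the sum of the logarithms of all clocks. We write $Z_t=(\eps_t,\vz_t)$ for the clocks. Those of channels $j\ge2$ are included in $Z_t$ but not displayed, and they have the values $\eps_j$ in $Z_*$.

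The decoder \term{exposes} edges and \term{hits} sockets. A variable node is \term{known} once any of its sockets has been hit. An unexposed edge socket is \term{active} if it belongs to a known variable node, or if it is the only unexposed socket of a check node. Let $e_i$ count the unexposed edges of type $i$, and let $A_k$ count the active sockets of class $\bar k$. The rules are as follows.
\begin{itemize}
\item A channel clock may always run. It hits a socket of its class when it reaches that socket's label.
\item An edge clock $k$ of type $i$ may run when $A_k>0$. While it runs, events occur at rate $e_i$. At each event the edge of the first active socket of class $\bar k$ is exposed, and the socket at its other end is hit.
\end{itemize}
A \term{schedule} selects a permitted clock using the history $\cF_t$. Given $\cF_t$, the unexposed sockets are uniformly matched, and the labels not yet reached are uniform below their clocks. Hence each unexposed edge socket, or unhit channel socket, is hit at rate $1$ while its own clock runs.

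A \term{stall} is a state with no active socket. By induction, every known node can be recovered by peeling at the erasure probabilities shown by the channel clocks. At a stall the unknown nodes form a stopping set, so they are exactly the residual.

A \term{group} is either the set of all sockets of a variable node or a set of at least two sockets of one check node. Let $I_\so$ indicate that socket $\so$ has not been hit, and put $I_S=\prod_{\so\in S}I_\so$. If a group has $I_S=1$, none of its sockets is exposed. For check groups this holds because a check socket becomes active only after all other sockets of its node have been hit. The number of sockets of class $\bar k$ that are unexposed and inactive is therefore
\begin{equation}
 \sum_{\text{variable groups }S}|S|_{\bar k}\,I_S
 \qquad\text{or}\qquad
 \sum_{\so\text{ of class }\bar k}I_\so\Bigl[1-\prod_{\so'}(1-I_{\so'})\Bigr],
 \label{eq:inactive}
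\end{equation}
for a variable or check class respectively. Here $|S|_k$ counts the sockets of class $k$ in $S$, and $\so'$ ranges over the other sockets at the node of $\so$. Both expressions are linear combinations of group indicators.

For a multi-index $\vm$ over the classes, let $X_\vm$ count the groups with $I_S=1$ and $|S|_k=m_k$ for every class $k$. We also regard $e_i$ as one of the $X_\vm$, with monomial $Z^\vm=x_iy_i$. Subtracting \eqref{eq:inactive} from $e_i$ gives $A_k=\sum_\vm\phi_{k,\vm}X_\vm$, a finite sum with fixed integer coefficients.

\begin{lemma}
\label{lem:exact}
Fix $T<\infty$ and any schedule. The processes $Y_\vm(t)=X_\vm(t)/Z_t^\vm-X_\vm(0)$ are martingales on $[0,T]$, and
\begin{equation}
 A_k(t)=Ng_k(Z_t)+\sum_\vm\phi_{k,\vm}Z_t^\vm Y_\vm(t),
 \qquad g_k(Z)=\delta_kz_{\bar k}\bigl[z_k-F_k(Z)\bigr].
 \label{eq:exact}
\end{equation}
On an overwhelming event, for all $t,t'\in[0,T]$,
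\begin{equation}
 |Y_\vm(t)-Y_\vm(t')|\le CL^2\bigl(1+\sqrt{N|t-t'|}\bigr).
 \label{eq:mod}
\end{equation}
The processes $A_k(t)-Ng_k(Z_t)$ satisfy the same bound, and the number of unknown nodes is $N\nu(\eps_t,\vx_t)+O(L^2\sqrt N)$.
\end{lemma}
\begin{IEEEproof}
While clock $k$ runs, $X_\vm$ has drift $-m_kX_\vm$ and $Z^\vm$ has derivative $-m_kZ^\vm$. So $Y_\vm$ is a martingale. Replacing $X_\vm$ by $X_\vm(0)Z^\vm$ replaces $e_i$ by $N\delta_ix_iy_i$ and each $I_\so$ in \eqref{eq:inactive} by its clock. This produces $Ng_k$ and proves \eqref{eq:exact}.

On $[0,T]$, the jumps of $Y_\vm$ are bounded, and its jump rate and its speed between jumps are $O(N)$. Bernstein's martingale inequality bounds the probability of an increment larger than $r$ by $2\exp\{-cr^2/(N|t-t'|+r)\}$. A union bound gives \eqref{eq:mod} on a grid of mesh $1/N$. With overwhelming probability each grid cell has at most $L^2$ jumps, which extends the bound to all times. The last assertions follow because $Z_t^\vm$ is Lipschitz in $t$.
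\end{IEEEproof}

When no variable socket is active, $A_{x_i}$ is the number of check nodes of degree $\ve_i$. In that case \eqref{eq:exact} forces $\vy=\vlambda(\eps,\vx)+\Ot(N^{-1/2})$, and $g_{x_i}$ reduces to \eqref{eq:HW}.

\section{Solution for the variance and the scaling law}
\label{sec:soln}
Assume (C1)--(C3). Give a socket of edge class $k$ the weight $h_k=w_k/z_k^*$, and give channel sockets weight zero. Write $a_i=u_i/x_i^*$ and $c_i=v_i/y_i^*$ for the two weights of type $i$. The total weight of the active sockets and its deterministic counterpart are
\[
 W=\sum_kh_{\bar k}A_k=\sum_\vm\phi_\vm X_\vm,\qquad G=\sum_kh_{\bar k}g_k .
\]
We have $W\ge0$, with equality at a stall. Using $\ell J=\ell$ and $J\vw=\vw$ to differentiate $G$, we obtain
\begin{equation}
 G(Z_*)=0,\quad \nabla_{\vz}G(Z_*)=0,\quad \partial_\eps G(Z_*)=-\kappa,\quad
 \partial_\vw^2G(Z_*)=-\sum_k\ell_k\partial_\vw^2F_k(Z_*)=\chi .
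 \label{eq:G}
\end{equation}
Freezing the coefficients of \eqref{eq:exact} at $Z_*$ gives the martingale
\begin{equation}
 M(t)=\sum_\vm\phi_\vm Z_*^\vm Y_\vm(t)=\sum_\vm\phi_\vm\frac{Z_*^\vm}{Z_t^\vm}X_\vm(t).
 \label{eq:M}
\end{equation}
Its predictable quadratic variation $\qv{t}$ is, to leading order, a function of the clocks alone. To describe it, put
\begin{equation}
\begin{split}
 \sigma^2={}&\sum_i\delta_i\Bigl[u_iv_i+\bigl(u_iy_i-v_i(1-x_i)\bigr)^2\Bigr]
 -\sum_{\vb,\vd}\nu_{\vb,\vd}\Bigl(\veps^\vb\sum_iu_id_i\vx^{\vd-\ve_i}\Bigr)^2\\
 &-\sum_\vd\mu_\vd\Bigl(\sum_iv_id_i(\vone-\vy)^{\vd-\ve_i}\Bigr)^2,
\end{split}
\label{eq:sigma}
\end{equation}
evaluated at $Z_*$.

\begin{lemma}
\label{lem:var}
There is a smooth function $q$ of the clocks, independent of the schedule and of $N$, such that for $t'\le t\le T$,
\begin{equation}
 \qv{t}-\qv{t'}=N\bigl[q(Z_t)-q(Z_{t'})\bigr]+(t-t')\,\Ot(\sqrt N).
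 \label{eq:qv}
\end{equation}
It satisfies $q(\vone)=0$, $q(Z_*)=\sigma^2$ and $\partial_\vw q(Z_*)=-\omega$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:inactive}, $W=\sum_i(a_i+c_i)e_i-\sum_Sf_SI_S$. Here $f_S$ is the total weight of the group $S$, multiplied by $(-1)^{|S|}$ for a check group. Let $Z^S$ be the product of the clocks of the sockets in $S$, and let $p_i=x_iy_i$. Define
\begin{equation}
 q(Z)=\frac1N\sum_{S,S'}f_Sf_{S'}Z_*^SZ_*^{S'}\Bigl(\frac1{Z^{S\cap S'}}-1\Bigr)
 -\sum_i\delta_i(a_i+c_i)^2(p_i^*)^2\Bigl(\frac1{p_i}-1\Bigr).
 \label{eq:q}
\end{equation}
Only intersecting groups contribute, and their union is again a group.

Suppose an edge clock $k$ of type $i$ runs. Put $r=(a_i+c_i)p_i^*/p_i$ and $\tilde f_S=f_SZ_*^S/Z^S$. A hit on $\so$ changes $M$ by $-r+\sum_{S\ni\so}\tilde f_SI_S$. Summing the squares over the $e_i$ unexposed sockets of class $k$ gives
\[
 \frac{d\qv{t}}{dt}=r^2e_i-2r\sum_S|S|_k\tilde f_SI_S
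 +\sum_{S,S'}|S\cap S'|_k\tilde f_S\tilde f_{S'}I_{S\cup S'}.
\]
This is a linear combination of the $X_\vm$ with bounded coefficients. By Lemma~\ref{lem:exact}, replacing $e_i$ by $N\delta_ip_i$ and $I_S$ by $Z^S$ costs $\Ot(\sqrt N)$. The equation $\partial_kG(Z_*)=0$ says that
\[
 \sum_S|S|_kf_SZ_*^S=N\delta_i(a_i+c_i)p_i^* .
\]
The first two terms of the rate therefore combine to $-N\delta_i(a_i+c_i)^2(p_i^*)^2/p_i$, and the whole rate becomes $N\,dq(Z_t)/dt$. For a channel clock only the third term is present, and the conclusion is the same. This proves \eqref{eq:qv}. The values at $Z_*$ are computed in Part~A of the Appendix.
\end{IEEEproof}

The scaling law involves two universal constants. Let $B$ be a two-sided standard Brownian motion with $B(0)=0$. Let $m_*$ be the minimum of $B(t)+t^2/2$, and let $t_*$ be its almost surely unique location. Set
\[
 \Omega=-\Ex m_*,\qquad \Lambda=\Var m_*-\Ex|t_*| .
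\]
The constant $\Omega\approx0.996$ is the one in~\cite{AMRU,DM}; see also~\cite{JLM}. Let $Q$ denote the standard Gaussian tail function.

\begin{theorem}
\label{thm:main}
Let an MET ensemble have a simple critical point, and fix $\gamma\in(\gamma_-,\gamma^*)$. Then $\sigma^2>0$. With
\[
 \alpha=\frac{\sigma}{\kappa},\qquad \beta=\frac{\omega^{2/3}}{\kappa\,\chi^{1/3}},
\]
there is a constant $C$ such that, for all large $N$,
\begin{equation}
 \sup_{0<\eps<1}\left|P_N(\eps)-Q\!\left(
 \frac{\eps^*-\Omega\beta N^{-2/3}-\eps}{\sqrt{\alpha^2N^{-1}+\Lambda\beta^2N^{-4/3}}}\right)\right|
 \le\frac{(\log N)^C}{\sqrt N}.
 \label{eq:main}
\end{equation}
\end{theorem}

The proof occupies Parts B--D of the Appendix.

\section{Discussion of the scaling law and individual codes}
\label{sec:disc}
Theorem~\ref{thm:main} counts failures at the critical point. It excludes the error floor and failures at smaller fixed points. When these are negligible, it describes the full block erasure probability.

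\begin{corollary}
Assume in addition that $\gamma_-=0$ and that every variable node has at least three edges. Then \eqref{eq:main} holds for the probability that the residual is nonempty.
\end{corollary}
\begin{IEEEproof}
Take $\gamma$ small, and expose in turn the edges of a set of $j\le\gamma N$ variable nodes. If it is a stopping set, at least half of these edges, and so at least $3j/2$, land on a check node already reached. Each does so with conditional probability at most $Cj/N$. The expected number of stopping sets of size $j$ is thus at most $(CN/j)^j2^{Cj}(Cj/N)^{3j/2}\le(C'j/N)^{j/2}$. The sum over $1\le j\le\gamma N$ is $O(N^{-1/2})$.
\end{IEEEproof}

A communication system uses a single code. Let $P_N(\cC,\eps)$ be the probability of a large failure conditional on the Tanner graph $\cC$. Call an ensemble of \term{protograph kind} if each edge type occurs in exactly one variable node type and exactly one check node type. Random lifts of a protograph and regular ensembles have this property.

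\begin{theorem}
\label{thm:code}
For an ensemble of protograph kind that satisfies the hypotheses of Theorem~\ref{thm:main},
\[
 \sup_{0<\eps<1}\bigl|P_N(\cC,\eps)-Q\bigl(\sqrt N(\eps^*-\eps)/\alpha\bigr)\bigr|\longrightarrow0
 \quad\text{in probability.}
\]
\end{theorem}

The proof is in Part~E of the Appendix.

For one edge type, take $v=1$ and $u=\rho'(1-y^*)$. Then $\sigma/\kappa$ is the expression in~\cite[Corollary~1]{NKS}. For the $(3,6)$ ensemble we find $\alpha\approx0.560$ and $\beta\approx0.617$. The shift parameter of~\cite{AMRU} corresponds to our $\Omega\beta$.

Finally, consider the punctured repeat-accumulate ensemble used as the example in~\cite{HW}:
\[
 \nu=\eps x_1^2+\tfrac13x_2^3,\qquad \mu=x_1^2x_2 .
\]
With $r=1-y_1$, its nonzero fixed points have $x_2=1-r^2$, $y_2=x_2^2$, $x_1=y_1/\eps$, and
\[
 1/\eps=1+r+r^2-r^3-r^4 .
\]
The right side has its unique maximum on $[0,1]$ at $r=(1+\sqrt{17})/8$, which gives $\eps^*\approx0.6174$. The Jacobian there is irreducible and fixes the positive vector
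\[
 \vu=(1/\eps^*,\,2r),\qquad \vv=\bigl(1,\,4r(1-r^2)\bigr),
\]
so (C2) holds. We obtain $\kappa\approx1.887$, $\omega\approx4.202$, $\chi\approx4.864$ and $\sigma^2\approx1.190$. Both theorems apply for every $\gamma\in(0,\gamma^*)$, with $\alpha\approx0.578$ and $\beta\approx0.815$.

\section*{Appendix}
\subsection*{A. Evaluation of $q$ at the critical point}
In this part everything is evaluated at $Z_*$, and the $I_\so$ denote independent Bernoulli variables whose means are the clocks. For a node, let $f=\sum_Sf_SI_S$, summed over its groups. Then \eqref{eq:q} gives
\begin{equation}
 q(Z_*)=\frac1N\sum_{\text{nodes}}\Var f-\sum_i\delta_i(a_i+c_i)^2p_i(1-p_i).
 \label{eq:qstar}
\end{equation}
Write $\Sigma_\nu$ and $\Sigma_\mu$ for the two sums subtracted in \eqref{eq:sigma}. We use \eqref{eq:eig} and the fixed point equations $\nu_i=\delta_iy_i$ and $\mu_i(\vone-\vy)=\delta_i(1-x_i)$.

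At a variable node, $f$ equals $\va\cdot\vd$ with probability $\veps^\vb\vx^\vd$ and is otherwise zero. These nodes contribute
\[
 \sum_{i,j}u_iu_j\nu_{ij}+\sum_ia_i^2x_i\nu_i-\Sigma_\nu
 =\sum_i\delta_i(u_iv_i+a_i^2p_i)-\Sigma_\nu .
\]
At a check node, $f$ is the total weight of the sockets with $I_\so=1$ if there are at least two, and is otherwise zero. Hence
\[
 \Ex f=\vv\cdot\vd-\sum_iv_id_i(\vone-\vy)^{\vd-\ve_i},\qquad
 \Ex f^2=(\vv\cdot\vd)^2+\sum_id_ic_i^2y_i\bigl[1-y_i-(\vone-\vy)^{\vd-\ve_i}\bigr].
\]
These nodes contribute
\[
 \sum_i\delta_i\bigl[2u_iv_i(1-y_i)+2v_i^2(1-x_i)+c_i^2p_i-v_i^2\bigr]-\Sigma_\mu .
\]
Also $(a_i+c_i)^2p_i(1-p_i)=(a_i^2+c_i^2)p_i+2u_iv_i-(u_iy_i+v_ix_i)^2$. Substitution in \eqref{eq:qstar} yields \eqref{eq:sigma}.

Let $D_\so f$ be the change in $f$ at the node of $\so$ when $I_\so$ goes from $0$ to $1$. Differentiating \eqref{eq:q} gives
\[
 -\partial_\vw q(Z_*)=\frac1N\sum_\so h_\so\,\Ex\bigl[I_\so(D_\so f)^2\bigr]-\sum_i\delta_i(a_i+c_i)^3p_i .
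\]
The variable sockets contribute
\[
 \sum_{\vb,\vd}\nu_{\vb,\vd}(\va\cdot\vd)^3\veps^\vb\vx^\vd
 =\omega+\sum_i\delta_ip_i(a_i^3+3a_i^2c_i).
\]
At a check socket, $D_\so f$ is $0$ if no other socket of the node has indicator $1$. It is $h_\so+h_{\so'}$ if $\so'$ is the only such socket, and $h_\so$ otherwise. The check sockets therefore contribute
\[
 \sum_i\delta_ip_ic_i^3+\sum_{i,j}v_iv_j\mu_{ij}(\vone-\vy)(2c_i+c_j)
 =\sum_i\delta_ip_i(c_i^3+3c_i^2a_i).
\]
All terms except $\omega$ cancel. This completes the proof of Lemma~\ref{lem:var}.

\subsection*{B. The decoding path}
\emph{A curve through the critical point.}
Since the eigenvalue $1$ is simple, $\ell\cdot\vw=2\sum_i\delta_iu_iv_i\ne0$. Relabel the types so that $u_1v_1>0$. Scale $\vw$ so that $u_1=1$, which changes neither $\alpha$ nor $\beta$. We call $x_1$ the \term{lead} clock and the other $2n-1$ edge clocks \term{followers}, and we put $s=x_1-x_1^*$.

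Let $J_0$ be the restriction of $J$ to the followers. The adjugate of $I-J$ is a nonzero multiple of the rank-one matrix $(w_k\ell_{k'})$. Its diagonal entry at $x_1$ is $\det(I-J_0)$, which is therefore nonzero. The nonnegative matrix $J_0$ has spectral radius at most $1$, and that radius is an eigenvalue, so it is less than $1$. Thus $(I-J_0)^{-1}=\sum_{j\ge0}J_0^j$ is nonnegative, with positive row and column sums.

By the implicit function theorem, the follower equations $z_k=F_k(\eps^*,\vz)$ define near $\vz^*$ a smooth curve $\vzeta(s)=\vz^*+s\vw+O(s^2)$. On this curve, \eqref{eq:G} gives
\[
 c_1g_{x_1}(\eps^*,\vzeta(s))=G(\eps^*,\vzeta(s))=\tfrac12\chi s^2+O(|s|^3).
\]
For small $|s|$ it follows that
\begin{equation}
 F(\eps^*,\vzeta(s))\le\vzeta(s),\quad\text{with equality only at }s=0 .
 \label{eq:super}
\end{equation}
In particular $\vz^*$ is an isolated fixed point. The other fixed points form a compact set on which $\vx\le\vx^*$ and $\vx\ne\vx^*$. Since $\nu_i(\eps^*,\vx^*)>0$ for every $i$, this proves $\gamma_-<\gamma^*$.

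Put $H(Z)=G(Z)+\kappa(\eps-\eps^*)$, so that $H$ and its gradient in $(\eps,\vz)$ vanish at $Z_*$. Let $\mathrm{d}(Z)=|\eps-\eps^*|+\max_k|g_k(Z)|$, with the maximum taken over followers. Choose a closed ball $\cU$ about $Z_*$ so small that on it
\begin{equation}
 |\vz-\vzeta(s)|\le C\,\mathrm{d}(Z),\qquad
 H(Z)\ge\tfrac14\chi s^2-\tfrac12\kappa\,\mathrm{d}(Z),\qquad
 \nu(\eps,\vx)>\gamma .
 \label{eq:U}
\end{equation}
The first bound comes from the inverse function theorem. The second follows from it because $\nabla H$ is small near $Z_*$.

For each follower $k$, let $\pi_k>0$ be the $k$th column sum of $(I-J_0)^{-1}$ divided by $\delta_kz_{\bar k}^*$. Every follower derivative of $\sum_k\pi_kg_k$ equals $1$ at $Z_*$. Shrink $\cU$ so that these derivatives are at least $1/2$ on it.

\emph{The schedule.}
First lower the channel clocks to $\eps_+=\eps^*+L^3N^{-1/2}$ and to $\eps_2,\eps_3,\dots$. Afterwards run the first permitted follower. If there is none, run the lead clock if permitted. At a stall, run the clock $\eps$. For a small constant $\eta>0$, let $t_+<t_-$ be the first times at which $s_t=\eta$ and $s_t=-\eta$.

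The channel labels couple all values of $\eps$. Let $\heps$ be the infimum of those $\eps$ that give a large failure, with $\heps=1$ if there are none. Then $P_N(\eps)=\Prob(\heps\le\eps)$ for $0<\eps<1$. Define
\begin{equation}
 R(t)=W(t)+\kappa N(\eps_t-\eps^*)=NH(Z_t)+\Phi(t),\qquad
 \Phi(t)=\sum_\vm\phi_\vm Z_t^\vm Y_\vm(t).
 \label{eq:R}
\end{equation}

\begin{lemma}
\label{lem:path}
For every sufficiently small $\eta$ there is a constant $T$ such that, with overwhelming probability, $t_-<T$ and
\begin{equation}
 Z_t=(\eps^*,\vzeta(s_t))+\Ot(N^{-1/2}),\qquad A_k(t)=\Ot(1)\ \text{for every follower }k
 \label{eq:track}
\end{equation}
throughout $[t_+,t_-]$. Moreover,
\begin{equation}
 \kappa N(\heps-\eps^*)=\inf_{t_+\le t\le t_-}R(t).
 \label{eq:inf}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Work on the event of Lemma~\ref{lem:exact}. The argument keeps all clocks above a positive constant that does not depend on $T$. This bounds the elapsed time, so $T$ can be chosen beyond that bound.

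\emph{Entry into $\cU$.} Let $\vz^\flat$ have lead coordinate $x_1^*$, and let its followers lie below those of $\vz^*$ by the vector $N^{-1/4}(I-J_0)^{-1}\vone$. Then $F_k(\eps^*,\vz^\flat)\ge z_k^\flat+N^{-1/4}/2$ for every follower. Before $t_+$ and the first stall, we have $\eps_t\ge\eps^*$. If a follower $k$ were the first to reach $z_k^\flat$ in this period, monotonicity would give $g_k\le-cN^{-1/4}$, and hence $A_k<0$. Thus $\vz_t\ge\vz^\flat$ in this period.

At a first stall before $t_+$, all $g_k$ would be $o(1)$. By compactness, $\vz_t$ would be within $o(1)$ of a fixed point with $x_1\ge x_1^*+\eta$, contrary to (C1). Hence $t_+$ is reached without a stall.

At $t_+$ the followers have $A_k=0$. So $\vz_{t_+}$ is within $o(1)$ of a point $\vz\ge\vz^*$ that has $x_1=x_1^*+\eta$ and solves the follower equations. Any limit of such points as $\eta\to0$ satisfies $\vz^*\le\vz\le F(\eps^*,\vz)$, and so equals $\vz^*$. We may thus take $\eta$ so small that both $Z_{t_+}$ and the arc $\{(\eps^*,\vzeta(s)):|s|\le\eta\}$ lie in the ball of half the radius of $\cU$.

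\emph{Motion inside $\cU$.} Consider times after $t_+$, up to $t_-$ or the exit from $\cU$. Let $t'$ begin a period in which some follower has $A_k>0$. Only followers run in this period, and their counts are $O(1)$ at its start. For $t$ in the period, \eqref{eq:mod} and the choice of the $\pi_k$ give
\[
 \sum_k\pi_kA_k(t)\le C-cN(t-t')+CL^2\bigl(1+\sqrt{N(t-t')}\bigr)=O(L^4).
\]
This bounds the follower counts and shows that their $g_k$ are $O(L^2N^{-1/2})$. At a stall $W=0$, so \eqref{eq:U} and \eqref{eq:R} give
\[
 \kappa(\eps_t-\eps^*)\ge-\tfrac12\kappa|\eps_t-\eps^*|-O(L^2N^{-1/2}).
\]
Since $\eps_t$ moves only at stalls, $\eps^*-O(L^2N^{-1/2})\le\eps_t\le\eps_+$. Now \eqref{eq:U} gives \eqref{eq:track}, and the path cannot leave $\cU$ before $t_-$.

At least one stall occurs. Otherwise, at $s_t=0$ we would have $W/N=-\kappa L^3N^{-1/2}+O(L^2N^{-1/2})<0$. By the last bound in \eqref{eq:U}, every stall in $[t_+,t_-]$ is a large failure. Hence $\heps\le\eps_{t_-}$.

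\emph{Completion of decoding.} Put $\vz^\circ=\vzeta(-\eta)$ and fix a small $\xi>0$. After $t_-$, use the following rule: whenever some edge clock has $z_k>F_k(\eps^*,\vz)+2\xi$, lower it by $\xi$. All edge clocks stay above $\xi$, and $g_k\ge c\xi^2$ during each move, so the moves are permitted. They end at a point with
\[
 \vz\le F(\eps^*,\vz)+2\xi\vone,\qquad \vz\le\vz^\circ+\xi\vone .
\]
Any limit of such points as $\xi\to0$ satisfies $\vz\le F(\eps^*,\vz)$ and $\vz\le\vz^\circ$. By \eqref{eq:super}, its iterates increase to a fixed point below $\vz^\circ$, which cannot be $\vz^*$. The limit therefore has $\nu(\eps^*,\vx)\le\gamma_-$. For a small enough fixed $\xi$, fewer than $\gamma N$ nodes remain unknown, and no further channel socket has been hit. Thus $\heps=\eps_{t_-}$.

Finally, $W\ge0$ gives $R(t)\ge\kappa N(\eps_{t_-}-\eps^*)$ on $[t_+,t_-]$. Equality is approached at the end of the last stall. This proves \eqref{eq:inf}.
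\end{IEEEproof}

Lemmas~\ref{lem:var} and~\ref{lem:path}, with $\qv{t_+}\ge0$, show that $q(\eps^*,\vzeta(\eta))\ge0$ for small $\eta>0$. This function of $\eta$ has derivative $-\omega<0$ at zero. Hence $\sigma^2>0$.

\subsection*{C. The critical window}
\emph{Localization.}
Let $t_0$ be the first time at which $s_t=0$. By \eqref{eq:track}, $|t-t_0|\le C|s_t|+\Ot(N^{-1/2})$ on $[t_+,t_-]$. Since $\nabla H(Z_*)=0$, \eqref{eq:track} and \eqref{eq:mod} yield
\[
 R(t)-R(t_0)\ge\tfrac14\chi Ns_t^2-\Ot\bigl(\sqrt{N|s_t|}+N^{1/4}\bigr).
\]
This is positive for $|s_t|\ge\Delta=N^{-1/3}L^{C_0}$, if $C_0\ge1$ is a large enough constant. Let $\tau$ and $\tau'$ be the first times at which $s_t=\Delta$ and $s_t=-\Delta$, truncated at $T$. The infimum in \eqref{eq:inf} may be restricted to $[\tau,\tau']$.

On this interval, $\tau'-\tau$ and $Z_t-Z_*$ are $\Ot(N^{-1/3})$. The oscillations of $Y_\vm$, $\Phi$ and $R$ are therefore $\Ot(N^{1/3})$. At a stall time $t$ in the interval,
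\[
 \kappa N(\eps_t-\eps^*)=R(t)\ge R(\tau)-\Ot(N^{1/3})\ge\kappa N(\eps_\tau-\eps^*)-\Ot(N^{1/3}).
\]
So $\eps_t-\eps_\tau=\Ot(N^{-2/3})$ throughout the interval. For each follower, \eqref{eq:track} and Lemma~\ref{lem:exact} give $g_k(Z_t)-g_k(Z_\tau)=\Ot(N^{-2/3})$. Linearizing these equations at $Z_*$ costs the same order. Inverting $I-J_0$, we obtain
\begin{equation}
 Z_t-Z_*=s_t(0,\vw)+D+\Ot(N^{-2/3}),
 \label{eq:line}
\end{equation}
where $D=Z_\tau-Z_*-\Delta(0,\vw)$ is $\cF_\tau$-measurable and is $\Ot(N^{-1/2})$.

\emph{Reduction to a parabola.}
Insert \eqref{eq:line} into the Taylor expansions of $H$ and of $\Phi-M=\sum_\vm\phi_\vm(Z_t^\vm-Z_*^\vm)Y_\vm$. This gives
\begin{align*}
 NH(Z_t)&=\tfrac12N\chi s_t^2+Ns_t\,(0,\vw)\cdot\nabla^2H(Z_*)D+\Ot(1),\\
 \Phi(t)&=M(t)+s_t\sum_\vm\phi_\vm\,(\partial_\vw Z^\vm)\big|_{Z_*}\,Y_\vm(\tau)+\Ot(1).
\end{align*}
The total coefficient of $s_t$ is $\cF_\tau$-measurable and is $\Ot(\sqrt N)$. Completing the square, we find an $\cF_\tau$-measurable $s^\circ=\Ot(N^{-1/2})$ with
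\[
 R(t)=M(t)+\tfrac12N\chi(s_t-s^\circ)^2+\Ot(1).
\]
Put $U_t=\qv{t}-\qv{\tau}$. Lemma~\ref{lem:var} and \eqref{eq:line} give
\begin{equation}
 U_t=N\omega(\Delta-s_t)+\Ot(N^{1/3}),\qquad
 \qv{\tau}=N(\sigma^2-\omega\Delta)+\Ot(\sqrt N).
 \label{eq:clock}
\end{equation}
Set $V=N\omega(\Delta-s^\circ)$ and $\theta=(N\omega^2/\chi)^{1/3}$. Redefine $s^\circ$ as zero on the negligible event where its bound fails, so that $V=N\omega\Delta+\Ot(\sqrt N)$ holds surely. Then on $[\tau,\tau']$,
\begin{equation}
 R(t)=M(t)+\frac{(U_t-V)^2}{2\theta^3}+\Ot(1),\qquad U_{\tau'}=2V+\Ot(\sqrt N).
 \label{eq:parab}
\end{equation}

\emph{Brownian embedding.}
Let $\tau_0=\tau$, and let $\tau_{j+1}$ be the earliest of the next jump time, $\tau_j+1/N$, and $T$. During one step $M$ and $U$ vary by at most a constant $C$. The time $\tau'$ is passed within $\Ot(N^{2/3})$ steps.

We use Skorokhod's embedding in the following form~\cite[Appendix~I]{HH}. A centered law on $[-C,C]$ is the law of Brownian motion at a randomized stopping time that is at most the exit time from $[-C,C]$ and whose mean is the variance of the law. Apply this successively to the conditional laws of $M(\tau_{j+1})-M(\tau_j)$. After each application, draw the rest of the decoder's step from its conditional law given that increment. On an enlarged space we obtain a Brownian motion $B_0$, independent of $\cF_\tau$, and increasing times $T_j$ with
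\[
 M(\tau_j)-M(\tau)=B_0(T_j).
\]
The differences $T_{j+1}-T_j$ have uniformly exponential conditional tails, and $T_j-U_{\tau_j}$ is a martingale. Over $\Ot(N^{2/3})$ steps, a union bound and Bernstein's inequality give
\[
 T_{j+1}-T_j=\Ot(1),\qquad T_j-U_{\tau_j}=\Ot(N^{1/3}).
\]
The parabola in \eqref{eq:parab} has slope $\Ot(N^{-1/3})$ in this range. Replacing $U_{\tau_j}$ by $T_j$ in it therefore costs only $\Ot(1)$. The oscillation of $B_0$ between successive $T_j$ is also $\Ot(1)$. Hence
\[
 \inf_{[\tau,\tau']}R=M(\tau)+\min_{0\le r\le V'}\Bigl[B_0(r)+\frac{(r-V)^2}{2\theta^3}\Bigr]+\Ot(1),
 \qquad V'=2V+\Ot(\sqrt N).
\]

Let $a=V/\theta^2$, which is of order $L^{C_0}$. Put $B(t)=[B_0(V+\theta^2t)-B_0(V)]/\theta$ for $t\ge-a$, and extend $B$ to the left with independent increments. Then $B$ is a two-sided Brownian motion independent of $\cF_\tau$. The Gaussian maximal inequality on dyadic intervals gives $\Prob(|t_*|>r)\le Ce^{-cr^3}$ and shows that $m_*$ has all moments. With overwhelming probability, $t_*$ thus lies in the range of the minimum above. By \eqref{eq:inf},
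\begin{equation}
 \kappa N(\heps-\eps^*)=M(\tau)+\Theta+\Ot(1),\qquad \Theta=\theta\,[m_*-B(-a)].
 \label{eq:rep}
\end{equation}

Let $\psi(t)=\Cov(B(t),B(-a))=\min(\max(-t,0),a)$. Since the minimizer is unique, the derivative of $m_*$ under the shift $B\mapsto B+r\psi$ at $r=0$ is $\psi(t_*)$. Differentiating the Cameron--Martin formula gives $\Cov(m_*,B(-a))=\Ex\psi(t_*)$, an identity of the kind studied in~\cite{Pi}. By symmetry this equals $\frac12\Ex|t_*|+O(e^{-ca^3})$. Consequently,
\begin{equation}
 \Ex[\Theta\mid\cF_\tau]=-\theta\Omega,\qquad
 \Var(\Theta\mid\cF_\tau)=N\omega\Delta+\theta^2\Lambda+\Ot(\sqrt N),\qquad
 \Ex\bigl[|\Theta|^3\mid\cF_\tau\bigr]=\Ot(N).
 \label{eq:mom}
\end{equation}

\subsection*{D. Proof of Theorem~\ref{thm:main}}
Put $X=\kappa\sqrt N(\heps-\eps^*)$, which is $\Ot(1)$. Let $X_0$ be Gaussian with mean $-\theta\Omega/\sqrt N$ and variance $\sigma^2+\theta^2\Lambda/N$. Since $\theta=\kappa\beta N^{1/3}$, the theorem asserts that the distribution functions of $X$ and $X_0$ differ uniformly by $\Ot(N^{-1/2})$.

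\emph{Low frequencies.}
Let $|r|\le L$. By \eqref{eq:clock} there is a deterministic $\Sigma=N(\sigma^2-\omega\Delta)+\Ot(\sqrt N)$ such that $0<\Sigma-\qv{\tau}=\Ot(\sqrt N)$ with overwhelming probability. Stop the process
\[
 \exp\Bigl\{\frac{\mathrm{i}rM(t)}{\sqrt N}-\frac{r^2(\Sigma-\qv{t})}{2N}\Bigr\}
\]
at $\tau$, or earlier if $\qv{t}$ reaches $\Sigma$. Its modulus is at most $1$. The first- and second-order terms in its drift cancel. Since $M$ has bounded jumps at rate $O(N)$, the remaining drift is $O(|r|^3N^{-1/2})$. Taking expectations gives
\[
 \Ex e^{\mathrm{i}rM(\tau)/\sqrt N}=e^{-r^2(\sigma^2-\omega\Delta)/2}+\Ot(N^{-1/2}).
\]
A second-order Taylor expansion and \eqref{eq:mom} give
\[
 \Ex\bigl[e^{\mathrm{i}r\Theta/\sqrt N}\mid\cF_\tau\bigr]
 =\exp\Bigl\{-\frac{\mathrm{i}r\theta\Omega}{\sqrt N}-\frac{r^2}{2}\Bigl(\omega\Delta+\frac{\theta^2\Lambda}{N}\Bigr)\Bigr\}+\Ot(N^{-1/2}).
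\]
The terms in $\Delta$ cancel in the product. By \eqref{eq:rep},
\begin{equation}
 \Ex e^{\mathrm{i}rX}-\Ex e^{\mathrm{i}rX_0}=\Ot(N^{-1/2}),\qquad |r|\le L .
 \label{eq:low}
\end{equation}

\emph{Smoothing by the channel.}
Let $N_1$ be the number of sockets of the varying channel. It is a positive multiple of $N$, because $\kappa>0$. Let $\xi_{(1)}<\dots<\xi_{(N_1)}$ be their ordered labels, with $\xi_{(0)}=0$ and $\xi_{(N_1+1)}=1$. Then $\heps=\xi_{(\hat\jmath)}$, where the index $\hat\jmath$ is determined by the graph, the other channels, and the ranking of the labels. In particular, $\hat\jmath$ is independent of the ordered values.

Hoeffding's inequality gives $\max_j|\xi_{(j)}-j/N_1|=\Ot(N^{-1/2})$, so $\hat\jmath/N_1=\eps^*+\Ot(N^{-1/2})$. For $j/N_1$ in this range, the binomial Berry--Esseen bound gives
\[
 \Prob(\xi_{(j)}\le\eps)=\Prob\bigl(\mathrm{Bin}(N_1,\eps)\ge j\bigr)
 =Q\Bigl(\frac{j/N_1-\eps}{\sqrt{\eps^*(1-\eps^*)/N_1}}\Bigr)+\Ot(N^{-1/2}).
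\]
This holds first for $|\eps-j/N_1|\le LN^{-1/2}$, and then for all $\eps$ by monotonicity.

Let $X_1$ be $\kappa\sqrt N(\hat\jmath/N_1-\eps^*)$ plus an independent centered Gaussian of variance $\kappa^2\eps^*(1-\eps^*)N/N_1$. Averaging over $\hat\jmath$ shows that the distribution functions of $X$ and $X_1$ differ by $\Ot(N^{-1/2})$. Both variables are $\Ot(1)$, so integration by parts shows that \eqref{eq:low} also holds with $X_1$ in place of $X$. Fourier inversion gives
\[
 \sup_x|\Prob(X_1\le x)-\Prob(X_0\le x)|
 \le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{|\Ex e^{\mathrm{i}rX_1}-\Ex e^{\mathrm{i}rX_0}|}{|r|}\,dr .
\]
For $|r|\le1/N$ the integrand is at most $\Ex|X_1|+\Ex|X_0|=O(\sqrt N)$. For $1/N\le|r|\le L$ we use \eqref{eq:low}. For $|r|>L$ both characteristic functions are bounded by $e^{-cr^2}$. The integral is therefore $\Ot(N^{-1/2})$, which proves the theorem.\hfill$\square$

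\subsection*{E. Proof of Theorem~\ref{thm:code}}
We approximate $X$ by a local statistic. Fix $K$. After setting the channel clocks, perform $K$ \term{sweeps}. Each sweep runs the $2n$ edge clocks in a fixed order, clock $k$ until $A_k=0$. Let $t_K$ be the time at which the sweeps end, and then continue with the schedule of Part~B.

Let $\vz^{(K)}$ be obtained from $\vone$ by the corresponding updates $z_k\leftarrow F_k(\eps^*,\vz)$. These points decrease to $\vz^*$ as $K\to\infty$. Since $F_k$ does not depend on $z_k$, induction with \eqref{eq:exact} gives $\vz_{t_K}=\vz^{(K)}+\Ot(N^{-1/2})$. Monotonicity and $J\vw=\vw$ give $\vz^{(K)}\ge\vz^*+\eta_K\vw$ for some $\eta_K>0$, again by induction. With $\eta<\eta_K$, the sweeps end before $t_+$, and Parts~B and~C apply unchanged.

By \eqref{eq:rep}, $X-M(\tau)/\sqrt N\to0$ in probability. By Lemma~\ref{lem:var},
\[
 \bigl(\qv{\tau}-\qv{t_K}\bigr)/N\longrightarrow\sigma^2-q(\eps^*,\vz^{(K)})
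\]
in probability, and this limit tends to zero with $K$. Stop the martingale when its variation slightly exceeds this amount and apply Chebyshev's inequality. It follows that $X-M(t_K)/\sqrt N\to0$ in probability as first $N\to\infty$ and then $K\to\infty$.

Put $Z_K=(\eps_+,\vz^{(K)})$, and let $S_K$ be the last expression in \eqref{eq:M} at time $t_K$, with $Z_K$ in place of $Z_{t_K}$. Hold the counts $X_\vm(t_K)$ fixed. The derivative of that expression in $\log z_k$ at $Z_K$ is
\[
 -Nz_k^*\,\partial_kG(Z_*)+\Ot(\sqrt N)=\Ot(\sqrt N),
\]
and its second derivatives are $O(N)$. Hence $M(t_K)=S_K+\Ot(1)$.

Running clock $k$ creates no active sockets of class $\bar k$. Each stage of a sweep thus exposes exactly the edges of those class-$\bar k$ sockets that were active at its start. So $S_K$ is a sum of $O(N)$ bounded terms, each determined by the graph and the erasures in a neighborhood of bounded radius.

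In an ensemble of protograph kind, all cycle-free neighborhoods of a given radius and root type are isomorphic. The expected number of such neighborhoods that contain a cycle is $O(1)$. Therefore $\Ex[S_K\mid\cC]$ and $\Var(S_K\mid\cC)$ differ from deterministic numbers by amounts bounded in probability.

Given $\cC$, the terms of $S_K$ have a dependency graph of bounded degree. A sum of $O(N)$ uniformly bounded terms with such a graph is asymptotically normal if its variance divided by $N^{2/3}$ tends to infinity~\cite{Ja}. If instead the variance is $o(N)$, then $S_K/\sqrt N$ concentrates at its conditional mean. In either case, the bounded Lipschitz distance between the conditional law of $S_K/\sqrt N$ and a law that does not depend on $\cC$ tends to zero in probability.

Letting $K\to\infty$ shows that the distance between the conditional law of $X$ and its average over $\cC$ tends to zero in probability. By Theorem~\ref{thm:main}, that average converges to the centered Gaussian law of variance $\sigma^2$. The limit has a continuous distribution function, so the convergence of distribution functions is uniform.\hfill$\square$

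\end{document}
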